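# KERNEL BELLMAN COMPLETENESS FORCES LOW-DIMENSIONAL QUOTIENTS OR HIGH-DIMENSIONAL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Analyses of reinforcement learning with continuous states often assume that a reproducing kernel Hilbert space is closed under Bellman updates. On finite state spaces, the universal form of this assumption is known to mean a lumpable partition. We study what it means for arbitrary continuous kernels with finitely many actions, and when a complete kernel exists at all. A universally complete kernel determines a lumpable quotient. A compact metric space occurs as such a quotient exactly when its covering dimension $k$ is at most two, and the best possible information gain exponent is $k/3$. The obstruction persists for ordinary Bellman completeness with one fixed reward. In dimension $D\ge3$, an open dense set of deterministic systems has no complete kernel, even one designed for the system. Additive noise restores existence once its correlation dimension exceeds $D-3$, and this threshold is sharp. In particular, an observable switched linear system with Gaussian noise has a complete kernel if and only if at most two directions are noiseless.

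## 1 INTRODUCTION

Fitted value iteration regresses each Bellman update onto a fixed function class. Bellman completeness is the assumption that nothing is lost in this step. For finite-dimensional linear classes, it is strictly weaker than linearity of the transitions (Zanette et al., 2020) and supports efficient algorithms (Golowich & Moitra, 2024; Mhammedi et al., 2026). For continuous states, one commonly passes to a kernel and assumes a closure condition there (Yang et al., 2020; Chowdhury & Oliveira, 2023; Vakili & Olkhovskaya, 2024). The hope is that infinitely many features leave enough room for closure. Does a given system have any complete kernel, and what does such a kernel reveal about it?

One line of work gives converse results on finite models. Chen & Jiang (2019) identify completeness of piecewise constant classes with bisimulation. Anonymous (2026), our starting point, shows that a linear space containing the constants and closed under updates with all represented rewards must come from a lumpable partition. That argument needs finitely many states and freely chosen rewards.

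A second line studies what linear methods can approximate. It bounds the widths of ridge functions (Barron, 1993; Wu & Long, 2022; Siegel & Xu, 2024) and determines which smoothness classes fit inside a kernel space (Schölpple & Steinwart, 2024). These results concern prescribed families of functions. A complete kernel, in contrast, may be tailored to the system and need not be smooth. With a fixed reward, its space need not even be closed under maxima.

We connect the two lines through the kinks of the Bellman maximum. A $k$-dimensional family of action comparisons forces the space to contain a $k$-dimensional family of ridge functions, in coordinates supplied by the representation itself. A kernel space can hold such a family only when $k<3$.

Our contributions are as follows.

(1) We characterize the quotients of universally complete kernels as the compact metric spaces of dimension at most two, and we determine their optimal information gain exponent (Theorem 6).

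(2) For a fixed reward, we show that the decision boundaries of a complete kernel form a set of dimension at most two (Theorem 7). Generic deterministic systems in dimension at least three have no complete kernel (Theorem 8).

(3) We find the amount of noise that makes completeness possible. The threshold is correlation dimension $D-3$ (Theorem 9 and Corollary 10).

(4) We show that approximate closure suffers a curse of dimensionality (Theorem 11). The obstruction disappears for suitable Banach spaces (Proposition 12).

## 2 PRELIMINARIES

### 2.1 Bellman Updates and Kernel Value Spaces

Let $S$ be a compact metric space, $A$ a finite action set with $|A|\ge2$, and $\gamma\in(0,1)$. Rewards $r_a=r(\cdot,a)$ are continuous, and each transition kernel $P_a$ preserves $C(S)$. Only Section 4.2 uses $S=\mathbb R^D$. Write $(Pv)(s,a)=(P_av)(s)$. The updates for state values and action values are

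$$B_rv=\max_a\{r_a+\gamma P_av\},\qquad TQ=r+\gamma P\big(\max_aQ(\cdot,a)\big).$$

A *kernel space* $F$ is a real reproducing kernel Hilbert space with a continuous kernel $K$. Its feature map is $\phi(x)=K(x,\cdot)$, and its maximal information gain is

$$\Gamma_n=\sup_{x_1,\dots,x_n}\tfrac12\log\det\big(I+[K(x_i,x_j)]_{i,j}\big).$$

If $K(x,x)\le\kappa$, then $\Gamma_n\le\kappa n/2$. Restriction to a compact subset gives a kernel space and increases neither norms nor $\Gamma_n$.

**Definition 1** (Completeness). A kernel space $F$ on $S$ is *complete* for $r$ if $B_rF\subseteq F$. It is *universally complete* if $\mathbf 1\in F$ and it is complete for every $r\in F^A$. A kernel space on $S\times A$ is *complete* if $TF\subseteq F$. We add the word *boundedly* when the update also maps bounded sets to bounded sets.

### 2.2 Quotients and Decision Boundaries

For $F$ on $S$, identify two states when every $f\in F$ agrees on them. The *quotient* $Y$ is homeomorphic to $\phi(S)$. We call $P_a$ *lumpable* if identified states induce the same distribution of the next state in $Y$. For a metric space, $\dim$ denotes covering dimension. A nonempty finite set has dimension zero, and $[0,1]^k$ has dimension $k$.

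With a fixed reward, the relevant object is the set of comparisons between actions. For state values, put $E=F$. For action values, let $E$ be the closed subspace of those $Q\in F$ for which every difference $Q(\cdot,a')-Q(\cdot,a'')$ is constant on the support of each $P_a(s,\cdot)$. Deterministic transitions give $E=F$. In both cases, the update of $\theta\in E$ has the form

$$V_\theta(x)=\max_a\langle\psi_a(x),(1,\theta)\rangle, \tag{1}$$

where $x$ is a state or a state-action pair. Each $\psi_a(x)\in\mathbb R\oplus E$ consists of a reward and a discounted expected feature, and depends continuously on $x$.

**Definition 2** (Decision boundaries). A closed affine hyperplane $\Pi\subset E$ is a *decision boundary* if, for some $x$, the map $\theta\mapsto V_\theta(x)$ is nondifferentiable on a nonempty relatively open subset of $\Pi$. The set $\mathcal W$ of decision boundaries is topologized through their equations, as a subset of the projective space of $\mathbb R\oplus E$.

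## 3 STRUCTURAL CONSEQUENCES OF KERNEL BELLMAN COMPLETENESS

We first compute the cost of representing a family of kinks. We then show that topological dimension supplies such a family.

### 3.1 From Bellman Closure to Ridge Functions

**Definition 3** (Ridge family). Let $X$ be a compact metric space and $k\ge1$. A *$k$-dimensional ridge family* consists of functions

$$h_{w,b}=\alpha\,|w\cdot y+b|+\ell_{w,b},\qquad (w,b)\in O.$$

Here $\alpha:X\to(0,\infty)$ and $y:X\to\mathbb R^k$ are continuous, $\ell_{w,b}\in C(X)$ is linear in $(w,b)$, and $O\subseteq\mathbb R^{k+1}$ is open. We require $w\cdot y_0+b=0$ for some $(w,b)\in O$ and some interior point $y_0$ of $y(X)$.

**Lemma 4** (Cost of a ridge family). *If a kernel space on $X$ contains a $k$-dimensional ridge family, then $\Gamma_n/n^{k/3}\to\infty$. In particular, $k\le2$.*

*Proof idea:* Differentiating twice in $b$ and taking a Fourier transform turns kinks into plane waves. At frequency $R$, their typical squared norm is $o(R^3)$. The space therefore contains on the order of $R^k$ independent directions that $o(R^3)$ samples can detect. Appendix A.2 gives the proof.

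This is a local form of the known $L^2$ width bounds for ridge functions (Wu & Long, 2022; Siegel & Xu, 2024). It needs no smoothness of $y$ and no assumed norm bound. The next lemma, which is Nöbeling's classical argument, supplies the coordinates.

**Lemma 5** (Dimension supplies coordinates). *Let continuous real functions $y_1,y_2,\dots$ separate the points of a compact metric space $Y$ with $\dim Y\ge k\ge1$. Then some $k$ of them map $Y$ onto a subset of $\mathbb R^k$ with nonempty interior.*

### 3.2 Exact Characterization

**Theorem 6** (Quotients of universally complete kernels).

*(i) A kernel space $F\ni\mathbf 1$ is universally complete if and only if it is closed under pointwise maxima and under every $P_a$. In that case $F$ is dense in $C(Y)$, every $P_a$ is lumpable, and $k=\dim Y\le2$. If $k\ge1$, then $\Gamma_n/n^{k/3}\to\infty$.*

*(ii) Let $Y$ be any nonempty compact metric space with $k=\dim Y\le2$, and let $\varepsilon>0$. Some MDP on $Y$ has a boundedly universally complete kernel space that separates points and satisfies $\Gamma_n=O(n^{k/3+\varepsilon})$.*

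*Proof idea:* For (i), apply Lemma 5 to functions in $F$, and then apply Lemma 4. For (ii), map $Y$ to $[0,1]^k$ with zero-dimensional fibers. Sobolev functions of order just below $3/2$ handle the base and are closed under maxima. We separate the points of each fiber with binary labels that switch only over very fine grids. The norm contains no differences across labels, so closure under maxima survives. See Appendices B.1 and B.2.

For finite $S$, part (i) recovers the partition theorem of Anonymous (2026). On a connected state space, it rules out polylogarithmic information gain unless $F$ consists of constants.

### 3.3 Completeness for a Fixed Reward

Without free rewards we cannot extract arbitrary maxima. We can still move the continuation across a decision boundary.

**Theorem 7** (Fixed-reward structure). *Let $F$ be a complete kernel space of state values or action values. Then $k=\dim\mathcal W\le2$. If $k\ge1$, then $\Gamma_n/n^{k/3}\to\infty$. If $F$ has finite linear dimension $d$, then $|\mathcal W|\le d\binom{|A|}2$.*

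*Proof idea:* Near a typical point of a boundary, only two actions compete. Countably many such local pictures cover $\mathcal W$. One of them has full dimension and yields a ridge family. See Appendix B.3.

For state values, the theorem applies however noisy the transitions are. For action values, it applies to the comparisons that the noise does not affect. If the dynamics are deterministic and $F$ is dense in $C(S\times A)$, then $s\mapsto\{Q:Q(s,a)=Q(s,a')\}$ embeds the set of successor states in $\mathcal W$.

## 4 CONSEQUENCES FOR EXISTENCE AND APPROXIMATION

### 4.1 Systems with No Complete Kernel

A kernel might try to evade Theorem 7 by representing few comparisons. The reward and dynamics usually prevent this. Let $A=\{0,1\}$ and define

$$\Delta Q=Q(\cdot,1)-Q(\cdot,0),\qquad MQ=\tfrac12P\big(Q(\cdot,0)+Q(\cdot,1)\big).$$

Since $\max_a(-Q)=-\min_aQ$,

$$T0=r,\qquad TQ-T(-Q)=2\gamma MQ,\qquad TQ+T(-Q)=2r+\gamma P|\Delta Q|. \tag{2}$$

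Thus every complete space contains all the functions $M^jr$, and it contains $P|\Delta Q|$ whenever it contains $Q$.

**Theorem 8** (Generic nonexistence). *Let $S=[-1,1]^D$ with $D\ge3$, and let $A=\{0,1\}$. Consider deterministic systems with $C^1$ rewards and $C^1$ transition maps $\tau_a:S\to S$. For an open dense set of these systems in the $C^1$ topology, no kernel space on $S\times A$ is complete.*

*Proof idea:* Generically, the ratios of the four functions $\Delta M^jr$, $0\le j\le3$, are three independent coordinates. Equation 2 then gives a three-dimensional ridge family. See Appendix C.1.

The proof uses only five successive updates. It therefore also excludes a different kernel at each stage once the horizon is at least five.

### 4.2 The Noise Threshold

For action values, the transition averages the kinks after they are created. We now determine how much averaging is needed.

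Let $S=\mathbb R^D$ and $s'=\tau_a(s)+\xi$, where $\xi\sim\nu$ has finite moments of all orders. Each $\tau_a$ is a $C^2$ diffeomorphism, and the first and second derivatives of $\tau_a$ and $\tau_a^{-1}$ are bounded. Each $r_a$ is $C^2$, with derivatives of orders zero to two growing at most polynomially. We require $K(x,x)$ to grow at most polynomially, so that $T$ is defined.

For an independent copy $\xi'$ of $\xi$, the *correlation dimension* of the noise is

$$d(\nu)=\sup\big(\{0\}\cup\{\beta>0:\mathbb E|\xi-\xi'|^{-\beta}<\infty\}\big).$$

A Gaussian has correlation dimension equal to the rank of its covariance. Write $\hat\nu(\zeta)=\mathbb Ee^{i\zeta\cdot\xi}$. We call $\nu$ *ray-monotone* if $|\hat\nu(\omega w)|$ is nonincreasing in $\omega\ge0$ for every $w$. Examples include all Gaussians and all mixtures of centered Gaussians.

An *observable switched linear system* has two actions, $\tau_a(s)=A_as$, and $r(s,a)=c^\top s+\rho_a$ with $\rho_0\ne\rho_1$. We require $A_0$, $A_1$ and $A_1-A_0$ to be invertible. With $\bar A=(A_0+A_1)/2$, we also require the rows $c^\top\bar A^j$, $0\le j<D$, to be independent. These conditions hold for generic parameters.

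**Theorem 9** (Noise threshold).

*(i) If $d(\nu)>D-3$, there is a boundedly complete kernel space on $S\times A$.*

*(ii) Let $|A|=2$ and let $\nu$ be ray-monotone. If $F$ is boundedly complete and $\Delta F$ contains the affine functions, then $d(\nu)\ge D-3$.*

*(iii) In an observable switched linear system, $\Delta F$ contains the affine functions for every complete $F$.*

*Proof idea:* Maxima preserve Sobolev regularity below order $3/2$. Noise of dimension greater than $D-3$ turns functions with this regularity into functions with bounded point evaluations, which gives (i). For (ii), the plane waves in Lemma 4 acquire the factor $\hat\nu$, and their norm bounds force $\hat\nu$ to decay. Part (iii) follows from equation 2. See Appendices C.2 and C.3.

**Corollary 10** (Sharp existence criterion). *An observable switched linear system with ray-monotone noise has a boundedly complete kernel space if $d(\nu)>D-3$, and has none if $d(\nu)<D-3$. With Gaussian noise, a complete kernel space exists if and only if the covariance has corank at most two.*

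At corank one or two, the backup of a bounded measurable function can be discontinuous. No continuous kernel then contains all such backups, as kernel versions of the linear MDP assumption require. Within this Gaussian family, completeness therefore allows two noiseless directions where linearity allows none.

### 4.3 Approximate Closure and Other Norms

Return to compact $S$. We now allow an error in the update, a larger norm, and a different target kernel. For a kernel space $F'$ on the same domain as $F$, define the defect

$$\mathcal E(R_0,L)=\sup_{\theta\in E,\ \|\theta\|\le R_0}\ \inf_{\|f\|_{F'}\le L}\|V_\theta-f\|_\infty .$$

**Theorem 11** (Cost of approximate closure). *Let $F$ be any kernel space with $\dim\mathcal W\ge k\ge4$. There are $R_0,c>0$ such that, for every $F'$ with kernel bounded by one and every $L\ge1$,*

$$\mathcal E(R_0,L)\ge cL^{-3/(k-3)}.$$

*Proof idea:* An error $\varepsilon$ leaves the plane waves intact up to frequency about $\varepsilon^{-2/3}$. See Appendix C.4.

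These obstructions come from the Hilbert norm. Low statistical complexity alone does not cause them.

**Proposition 12** (Complete Banach spaces in every dimension). *For any MDP on $[-1,1]^D$, some Banach space of continuous functions contains the constants and coordinates, is boundedly universally complete, and has a unit ball of Rademacher complexity at most $4\sqrt{2\log(2D+2)/n}$ on every sample of size $n$.*

*Proof idea:* Take networks of all depths whose layers apply absolute values and transitions, with geometrically decaying weights. See Appendix C.5.

## 5 CONCLUSION

Passing from finitely many features to a kernel enlarges the possible quotients of a universally complete space from finite sets to spaces of dimension two, and no further. For a fixed reward, the same limit excludes every kernel for generic deterministic systems in dimension at least three. It also sets the noise threshold at $D-3$. We have not settled non-Gaussian noise exactly at the threshold, necessity without ray-monotonicity, or continuous action sets. For nonlinear systems with noise, the necessity result assumes that affine action gaps are represented.

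## A PROOFS FOR RIDGE FAMILIES

The appendices use the following published facts.

- **Dimension** (Engelking, 1978). For separable metric spaces, dimension does not increase on passing to a subspace. A space with a clopen base has dimension at most zero. A countable union of closed subsets of dimension at most $k$ has dimension at most $k$ (the *sum theorem*). A union of $k$ subsets of dimension at most zero has dimension at most $k-1$.
- **Light maps** (Hurewicz, 1933). A compact metric space of dimension at most $k$ has a continuous map into $[0,1]^k$ whose fibers have dimension at most zero.
- **Absolute values** (Bourdaud & Meyer, 1991). For $0<\sigma<3/2$ and real $u\in H^\sigma(\mathbb R^D)$,

$$\big\||u|\big\|_{H^\sigma}\le C\|u\|_{H^\sigma}. \tag{3}$$

Constants $c,C>0$ may change from line to line. Hilbert spaces are complexified when needed.

### A.1 Two Fourier estimates

Let $F$ be a kernel space on a compact metric space $X$, with $K(x,x)\le\kappa$. It is separable. Let $y:X\to\mathbb R^k$ be continuous and let $U\subseteq y(X)$ be a closed cube.

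Choose a probability measure $\mu$ on $X$ under which $y$ is uniform on $U$. One exists, by lifting finitely supported approximations of the uniform measure and taking a weak limit. Write $\langle\cdot,\cdot\rangle_\mu$ for the inner product of $L^2(\mu)$, and put

$$e_\zeta=e^{i\zeta\cdot y},\qquad \|f\|_n^2=\|f\|_\mu^2+\|f\|_F^2/n,$$

$$m(\zeta)=\sup_{\|f\|_F\le1}|\langle f,e_\zeta\rangle_\mu|^2,\qquad m_n(\zeta)=\sup_{\|f\|_n\le1}|\langle f,e_\zeta\rangle_\mu|^2.$$

**Lemma 13** (Counting frequencies). *With $C_U=(2\pi)^k/|U|$,*

$$\int m\le C_U\kappa,\qquad \int m_n\le2(1+\kappa)C_U\Gamma_n.$$

*Proof.* Plancherel's theorem applied to $\mathbb E_\mu[f\mid y]$ gives $\int|\langle f,e_\zeta\rangle_\mu|^2d\zeta\le C_U\|f\|_\mu^2$. Sum this over an orthonormal basis for each of the two norms. With $\Sigma=\int\phi\otimes\phi\,d\mu$, we obtain

$$\int m\le C_U\operatorname{tr}\Sigma\le C_U\kappa,\qquad \int m_n\le C_U\operatorname{tr}\big(n\Sigma(I+n\Sigma)^{-1}\big).$$

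Draw $x_1,\dots,x_n$ independently from $\mu$ and let

$$u_j=\Big\langle\phi(x_j),\Big(I+\sum_{i<j}\phi(x_i)\otimes\phi(x_i)\Big)^{-1}\phi(x_j)\Big\rangle\le\kappa.$$

The determinant identity gives $2\Gamma_n\ge\sum_j\log(1+u_j)\ge\sum_ju_j/(1+\kappa)$. Operator convexity of the inverse gives $\mathbb Eu_j\ge\operatorname{tr}(\Sigma(I+n\Sigma)^{-1})$. Summing over $j$ proves the second bound. □

**Lemma 14** (Turning kinks into waves). *Let $\chi\in C_c^\infty(\mathbb R)$, and let $b\mapsto h_b$ be a bounded measurable map from $\operatorname{supp}\chi$ to a separable Hilbert space. Define its transform by*

$$f_\omega=\tfrac12\int h_b\,\frac{d^2}{db^2}\big(\chi(b)e^{-i\omega b}\big)\,db.$$

*Then*

$$\int_1^\infty\omega^{-4}\|f_\omega\|^2d\omega\le C\|\chi\|_{C^2}^2\int_{\operatorname{supp}\chi}\|h_b\|^2db.$$

*The transform of $b\mapsto|t+b|$ is $\chi(-t)e^{i\omega t}$, and the transform of an affine function is zero.*

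*Proof.* The second derivative equals $(\chi''-2i\omega\chi'-\omega^2\chi)e^{-i\omega b}$. Apply the Hilbert-valued Plancherel theorem to $h\chi''$, $h\chi'$ and $h\chi$. The last sentence follows by integrating by parts twice. □

### A.2 Proof of Lemma 4

Take $(w,b)$ and $y_0$ from Definition 3. If $w=0$, replace $(w,b)$ by $(w',-w'\cdot y_0)$ for a small $w'\ne0$. Shrinking $O$ around this point, we may assume that every hyperplane $\{w\cdot y+b=0\}$ with $(w,b)\in O$ meets the interior of $y(X)$.

The sets $\{(w,b)\in O:\|h_{w,b}\|_F\le L\}$ are closed in $O$, because balls of $F$ are weakly compact and weak convergence implies pointwise convergence. By Baire's theorem, one of them has nonempty interior. Shrink $O$ to this interior. The map $(w,b)\mapsto h_{w,b}$ is now bounded and weakly continuous, hence measurable.

Choose $(w_0,b_0)\in O$ and an interior point $y_0$ of $y(X)$ with $w_0\cdot y_0+b_0=0$. Choose $\delta>0$, a closed ball $W$ around $w_0$, and a cube $U\subseteq y(X)$ around $y_0$ such that

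$$W\times[b_0-2\delta,b_0+2\delta]\subset O,\qquad |w\cdot u+b_0|\le\delta\quad(w\in W,\ u\in U). \tag{4}$$

Let $\chi$ be supported in $[b_0-2\delta,b_0+2\delta]$ and equal to one on $[b_0-\delta,b_0+\delta]$. For $w\in W$, let $f_{\omega,w}$ be the transform of $b\mapsto h_{w,b}$. Lemma 14 gives

$$f_{\omega,w}=\alpha e_{\omega w}\quad\mu\text{-a.e.},\qquad \int_W\int_1^\infty\omega^{-4}\|f_{\omega,w}\|_F^2\,d\omega\,dw<\infty.$$

The tails of this integral tend to zero. Hence, as $R\to\infty$, we can choose $\omega\in[R,2R]$ with $\int_W\|f_{\omega,w}\|_F^2dw=o(R^3)$.

Fix $N>0$ and set $R=Nn^{1/3}$. For large $n$, Markov's inequality gives $\|f_{\omega,w}\|_F^2\le n$ on at least half of $W$. For these $w$,

$$m_n(\omega w)\ge\frac{(\int\alpha\,d\mu)^2}{\|\alpha\|_\infty^2+1}.$$

The corresponding frequencies $\omega w$ have measure at least $R^k|W|/2$. Lemma 13 yields $\Gamma_n\ge cN^kn^{k/3}$ for large $n$, with $c$ independent of $N$. Thus $\Gamma_n/n^{k/3}\to\infty$. Since $\Gamma_n\le\kappa n/2$, we have $k\le2$. □

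### A.3 Proof of Lemma 5

The functions embed $Y$ in $\mathbb R^{\mathbb N}$. Suppose the compact set $y_I(Y)$ has empty interior for every set $I$ of $k$ indices. For $q\in\mathbb Q^k$, the set of $t\in\mathbb R^{\mathbb N}$ with $t_I+q\in y_I(Y)$ is then closed and nowhere dense. By Baire's theorem, some $t$ avoids all these sets. At each point of $Y$, at most $k-1$ of the numbers $y_i-t_i$ are therefore rational.

Let $Y_j$ be the set where exactly $j$ of them are rational. Fixing the $j$ indices and their rational values gives a closed subset of $Y_j$. This subset has a clopen base, since all its other shifted coordinates are irrational. The sum theorem gives $\dim Y_j\le0$. Hence $Y=Y_0\cup\dots\cup Y_{k-1}$ has dimension at most $k-1$, a contradiction. □

## B PROOFS OF THE STRUCTURAL RESULTS

### B.1 Proof of Theorem 6(i)

We use the two reward choices of Anonymous (2026). Take $v=0$, reward $f$ for one action, and reward $g$ for the others. The update is $f\vee g$. Next take reward zero for action $a$ and the constant $-2\|v\|_\infty$ for the others. The update is $\gamma P_av$. So both closure properties are necessary, and they clearly suffice.

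As a space on $Y$, $F$ is a vector lattice that contains the constants and separates points. It is dense in $C(Y)$ by the lattice Stone–Weierstrass theorem. If $s$ and $t$ are identified, then $P_af(s)=P_af(t)$ for all $f\in F$. Density gives lumpability.

Suppose $\dim Y\ge k\ge1$. Apply Lemma 5 to a countable dense subset of $F$. This gives $y\in F^k$ whose image has nonempty interior. Every function $|w\cdot y+b|$ belongs to $F$, so Lemma 4 proves the remaining claims. □

### B.2 Proof of Theorem 6(ii)

It suffices to construct a kernel space $F\ni\mathbf 1$ that separates points, satisfies $\||f|\|\le C\|f\|$, and has the stated information gain. Such a space is boundedly universally complete whenever each action stays in place with a fixed probability and otherwise restarts from a fixed distribution.

First let $k\in\{1,2\}$. Choose $\sigma\in(k/2,3/2)$ with $k/(2\sigma)<k/3+\varepsilon$, and put $\eta=\sigma-k/2\in(0,1)$. The gluing used below is modeled on the spaces of Pasynkov (1965) and Laakso (2000).

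**Step 1: labels.** Let $\pi:Y\to[0,1]^k$ have fibers of dimension at most zero. Enumerate pairs $(C_i,C_i')$ of disjoint closed sets so that any two distinct points lie on opposite sides of some pair.

Fix $i$. Each fiber $\pi^{-1}(t)$ splits into two compact pieces, the first missing $C_i'$ and the second missing $C_i$. Enlarge them to disjoint open sets with the same properties. By compactness, these open sets cover the preimage of a neighborhood of $t$. A Lebesgue number argument now shows that the preimage of every sufficiently small cube carries a locally constant sign, equal to $+1$ on its intersection with $C_i$ and $-1$ on its intersection with $C_i'$.

Assign $k+1$ consecutive indices $j$ to this pair. For these indices, let $Z_j\subset\mathbb R^k$ be the union of the hyperplanes of a cubical grid. Use a common small mesh $\delta_j$, and shift the grids by $l\delta_j(1,\dots,1)/(k+1)$ for $l=0,\dots,k$. Each coordinate of a point rules out at most one shift, so every point avoids one of these grids. We also require $\delta_j\le2^{-j^2}$.

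Define $z_j:Y\to\{\pm1\}$ by the sign above over each open grid cube, and by $+1$ over $Z_j$. It is locally constant outside $\pi^{-1}(Z_j)$.

**Step 2: a Hilbert space closed under absolute values.** Let $G=H^\sigma(\mathbb R^k)$. By Sobolev embedding, the sup norm and the $\eta$-Hölder seminorm of $g\in G$ are at most $C\|g\|_G$. For finite $J\subset\mathbb N$, let $G_J$ be the closed subspace of functions vanishing on $\bigcup_{j\in J}Z_j$. Every point is within $\delta_j$ of $Z_j$, so

$$\|g\|_\infty\le C\delta_{\max J}^{\eta}\|g\|_G\qquad(g\in G_J,\ J\ne\emptyset). \tag{5}$$

Give $\Omega=\{\pm1\}^{\mathbb N}$ its uniform measure, and write $z^J=\prod_{j\in J}z_j$. Identify an element $(g_J)$ of the Hilbert sum $\mathcal G=\bigoplus_JG_J$ with

$$u(t,z)=\sum_Jg_J(t)z^J.$$

There are $2^{j-1}$ sets with maximum $j$, and $\sum_j2^j\delta_j^{2\eta}<\infty$. By (5) and Cauchy–Schwarz, the series converges uniformly.

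The space $\mathcal G$ consists exactly of the continuous functions $u$ on $\mathbb R^k\times\Omega$ such that

- $\int_\Omega\|u(\cdot,z)\|_G^2\,dz<\infty$, and
- flipping $z_j$ leaves $u(t,z)$ unchanged whenever $t\in Z_j$.

Indeed, the second condition says that the Walsh coefficient $\int u(\cdot,z)z^Jdz$ lies in $G_J$. Parseval's identity in $L^2(\Omega;G)$ shows that the integral in the first condition equals $\|u\|_{\mathcal G}^2$.

Taking absolute values preserves continuity and the second condition. Applying (3) for each $z$ gives $\||u|\|_{\mathcal G}\le C\|u\|_{\mathcal G}$.

**Step 3: the kernel on $Y$.** Let $F$ consist of the functions $x\mapsto u(\pi(x),z(x))$ with $u\in\mathcal G$, under the quotient norm. It inherits the bound on absolute values and contains $\mathbf 1$. If $K_J$ is the continuous kernel of $G_J$, then $F$ has kernel

$$K(x,x')=\sum_JK_J(\pi(x),\pi(x'))\,z^J(x)z^J(x').$$

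Each term is continuous, because its first factor vanishes wherever a label in $J$ can jump. The series converges uniformly by (5). Thus $F$ is a kernel space.

If $\pi(x)\ne\pi(x')$, a function of $\pi$ separates $x$ and $x'$. If $x\ne x'$ have the same image $t$, Step 1 gives $j$ with $t\notin Z_j$ and $z_j(x)\ne z_j(x')$. Then $g(\pi)z_j$ separates them, where $g$ is a smooth bump at $t$ supported away from $Z_j$.

**Step 4: information gain.** For small $\delta$, put $p=\lceil\sqrt{\log_2(1/\delta)}\rceil$. Then $2^p=\delta^{-o(1)}$ and $\sum_{j>p}2^j\delta_j^{2\eta}\le C2^p\delta^{2\eta}$.

Partition $Y$ according to the first $p$ labels and the position of $\pi(x)$ in a grid of mesh $\delta$. There are at most $C2^p\delta^{-k}$ cells. For $x,x'$ in one cell, use the Hölder bound on terms with $J\subseteq\{1,\dots,p\}$ and (5) on the others. Cauchy–Schwarz gives

$$\|\phi(x)-\phi(x')\|^2\le C2^p\delta^{2\eta}.$$

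Project the features onto the span of one feature from each cell. Every $n\times n$ Gram matrix splits into positive semidefinite parts $K_1+K_2$, with $\operatorname{rank}K_1\le C2^p\delta^{-k}$ and $\operatorname{tr}K_2\le Cn2^p\delta^{2\eta}$. Since $\log\det(I+K_1+K_2)\le\log\det(I+K_1)+\operatorname{tr}K_2$,

$$\Gamma_n\le C2^p\big(\delta^{-k}\log(1+\kappa n)+n\delta^{2\sigma-k}\big).$$

Taking $\delta=n^{-1/(2\sigma)}$ gives $\Gamma_n\le n^{k/(2\sigma)+o(1)}$, as required.

**Dimension zero.** Here $Y$ embeds in $\Omega$. Use the restriction to $Y$ of the space with squared norm

$$\|u\|_{L^2(\Omega)}^2+\sum_j2^{2j^2}\|u-u\circ\mathrm{flip}_j\|_{L^2(\Omega)}^2.$$

Absolute values do not increase this norm. The Walsh functions are orthogonal, and $z^J$ has norm at least $2^{(\max J)^2}$. The kernel series therefore converges uniformly, and the space contains the constants and separates points. Projecting onto the Walsh functions of the first $p$ bits gives $\Gamma_n\le C2^p(\log(1+\kappa n)+n2^{-2p^2})$. With $p=\lceil\sqrt{\log_2n}\rceil$, this is $n^{o(1)}$. □

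### B.3 Proof of Theorem 7

The geometric step does not use completeness.

**Lemma 15** (Boundaries produce ridges). *Suppose $\dim\mathcal W\ge k\ge1$. Then there are a compact subset $X$ of the domain, a number $R_0$, and a $k$-dimensional ridge family whose members all have the form $tV_\theta|_X$ with $t\in[1/2,2]$ and $\|\theta\|\le R_0$.*

*Proof.* Write $q_a(x,\theta)=\langle\psi_a(x),(1,\theta)\rangle$. For nonempty $A'\subseteq A$, let $X_{A'}$ be the compact set of $x$ such that $V_\theta(x)=\max_{a\in A'}q_a(x,\theta)$ for all $\theta$.

For $a,a'\in A'$, put $\psi=\psi_a-\psi_{a'}$. Call $x\in X_{A'}$ *critical* for $(A',a,a')$ if $\psi(x)$ has a nonzero $E$-component and, at some $\theta_0$, the maximizers in $A'$ are exactly $a$ and $a'$.

*Every boundary has equation $\psi(x)$ for a critical $x$.* Let $\Pi$ be a boundary at $x$, and choose a minimal $A'$ with $x\in X_{A'}$. The affine functions $q_a(x,\cdot)$, $a\in A'$, are distinct. Choose a point of nondifferentiability $\theta_0\in\Pi$ that lies on none of their tie hyperplanes other than $\Pi$.

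At least two actions maximize at $\theta_0$, and all maximizers agree on $\Pi$. Their affine functions therefore differ by multiples of an equation of $\Pi$. Among three of them, one would be a convex combination of the other two, contradicting minimality. Hence exactly two maximize.

*Localization.* At a critical $x$, choose $e\in E$ such that $\alpha=\langle\psi,(0,e)\rangle$ is positive at $x$. Put $y_\theta=\langle\psi,(1,\theta)\rangle/\alpha$, so that $y_{\theta_0}(x)=0$. By continuity, there are $\rho>0$, a compact neighborhood $X$ of $x$ in $X_{A'}$, and an open ball $\Theta$ around $\theta_0$ such that

- $\alpha>0$ on $X$;
- $V_\theta=q_a(\cdot,\theta)\vee q_{a'}(\cdot,\theta)$ on $X$ whenever $\|\theta-\theta_0\|<\rho$;
- $\|\theta-y_\theta(x')e-\theta_0\|<\rho$ for all $\theta\in\Theta$ and $x'\in X$.

For each triple $(A',a,a')$, countably many such neighborhoods cover the critical points. Their compact projective images $[\psi](X)$ cover $\mathcal W$. By the sum theorem, one image has dimension at least $k$. Fix it.

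*Coordinates.* For $\theta$ in a countable dense subset of $\Theta$, the functions $y_\theta$ descend to $[\psi](X)$. They separate its points, because the vectors $(1,\theta)$ span a dense subspace. Lemma 5 gives $\theta_1,\dots,\theta_k$ such that the image of $y=(y_{\theta_1},\dots,y_{\theta_k})$ has an interior point $y_0=y(x')$.

Take $w_0=(1,0,\dots,0)$ and $b_0=-y_{\theta_1}(x')$, so that $w_0\cdot y_0+b_0=0$. For $(w,b)$ near $(w_0,b_0)$, put $t=\sum_iw_i$ and $\theta=(\sum_iw_i\theta_i+be)/t$. Then $t\in[1/2,2]$ and $\|\theta-\theta_0\|<\rho$. On $X$,

$$tV_\theta=\tfrac12\alpha|w\cdot y+b|+\tfrac12\langle\psi_a+\psi_{a'},(t,t\theta)\rangle.$$

The last term is linear in $(w,b)$, so this is a ridge family. □

If $F$ is complete, its restriction to $X$ contains this family. Lemma 4 gives the first two claims of Theorem 7.

If $F$ has linear dimension $d$, every evaluation on $F$ is a linear combination of evaluations at $d$ fixed points. Each map $\theta\mapsto V_\theta(x)$ is then differentiable outside the at most $d\binom{|A|}2$ tie hyperplanes of those points. Every boundary must be one of these hyperplanes. □

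## C PROOFS FOR EXISTENCE AND APPROXIMATION

### C.1 Proofs of Theorems 9(iii) and 8

In a switched linear system, induction gives $M^jr(s,a)=c^\top\bar A^{j-1}A_as+\text{const}$ for $j\ge1$. The constant does not depend on $a$. Therefore

$$\Delta r=\rho_1-\rho_0,\qquad \Delta M^jr(s)=c^\top\bar A^{j-1}(A_1-A_0)s. \tag{6}$$

For an observable system, these functions span the affine functions. By (2), they lie in $\Delta F$ for every complete $F$. This proves Theorem 9(iii).

For Theorem 8, put $g_j=(\Delta M^jr)\circ\tau_0$ and define

$$J(r,\tau)=\det\big[g_j(0),\ \partial_1g_j(0),\ \partial_2g_j(0),\ \partial_3g_j(0)\big]_{j=0}^3.$$

Suppose $J\ne0$. Then some $g_i(0)\ne0$. The map $y=(g_j/g_i)_{j\ne i}$ has Jacobian determinant $\pm J/g_i(0)^4$ in the first three variables at the origin. It therefore maps a small closed ball $X$ onto a set with nonempty interior. By (2), the restriction of a complete space to $X\times\{0\}$ contains $|g_i|\,|w\cdot y+b|$ for all $(w,b)\in\mathbb R^4$. This contradicts Lemma 4.

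By the chain rule, $J$ is continuous in the $C^1$ topology, so $\{J\ne0\}$ is open.

To see that it is nonempty, let $\Lambda$ be diagonal with distinct entries $\lambda_i\in(0,1)$. Take $\tau_0(s)=\Lambda s/2$, $\tau_1(s)=\Lambda s$, and $r(s,a)=\sum_is_i+a$. By (6), $g_0=1$, and for $j\ge1$ the function $g_j$ is a nonzero multiple of $\sum_i\lambda_i^{j+1}s_i$. Hence $J$ is a nonzero multiple of a Vandermonde determinant.

Finally, Bernstein polynomials approximate any system in $C^1$ and keep the transition maps inside the cube. Along the segment from a polynomial system to this example, $J$ is a nonzero polynomial in the segment parameter. It is therefore nonzero at points arbitrarily close to the initial system. This proves density. □

### C.2 Proof of Theorem 9(i)

Choose $\sigma\in(0,3/2)$ with $D-2\sigma<d(\nu)$ and $2\sigma\ne D$. Write $\langle s\rangle=(1+|s|^2)^{1/2}$. Let $G$ be the Hilbert space with norm

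$$\|v\|_G=\|\langle\cdot\rangle^{-N}v\|_{H^\sigma},$$

where $N\ge2$ is large enough that every $r_a$ lies in $G$.

**Operations on $G$.** By (3), $\||v|\|_G\le C\|v\|_G$. Composition with $\tau_a$ and multiplication by a function of finite $C^2$ norm are bounded on $L^2$ and $H^2$. By interpolation, they are bounded on $H^\sigma$.

The ratio $\langle\tau_a(s)\rangle^N/\langle s\rangle^N$ has finite $C^2$ norm, and $\langle s+x\rangle^N/\langle s\rangle^N$ has $C^2$ norm at most $C\langle x\rangle^N$. Hence composition with $\tau_a$ is bounded on $G$. The translations $U_xv=v(\cdot+x)$ form a strongly continuous group on $G$, with $\|U_x\|\le C\langle x\rangle^N$.

**Averaging over the noise.** We use the energy formula for a finite positive measure $\lambda$,

$$\|\lambda\|_{H^{-\sigma}}^2=c\iint\mathcal B_{2\sigma}(x-x')\,d\lambda(x)\,d\lambda(x').$$

The Bessel kernel $\mathcal B_{2\sigma}$ is bounded if $2\sigma>D$, and is at most $C|x|^{2\sigma-D}$ if $2\sigma<D$ (Adams & Hedberg, 1996). Thus

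$$\|\langle\cdot\rangle^N\nu\|_{H^{-\sigma}}^2=c\,\mathbb E\big[\langle\xi\rangle^N\langle\xi'\rangle^N\mathcal B_{2\sigma}(\xi-\xi')\big]<\infty.$$

When $2\sigma<D$, finiteness follows from Hölder's inequality, the moment assumption, and $\mathbb E|\xi-\xi'|^{-\beta}<\infty$ for some $\beta>D-2\sigma$.

So $v\mapsto\mathbb Ev(\xi)$ extends from $C_c^\infty$ to a bounded functional $\ell$ on $G$. Define $\bar v(x)=\ell(U_xv)$. It has three properties.

1. The functional $v\mapsto\bar v(x)$ has norm at most $C\langle x\rangle^N$. It is norm-continuous in $x$, because the adjoint of a strongly continuous group on a Hilbert space is strongly continuous.
2. We have $\|\bar v\|_G\le C\|v\|_G$. Indeed, $\bar v$ equals the Bochner integral $\mathbb EU_\xi v$ for $v\in C_c^\infty$, and hence almost everywhere for all $v\in G$ by density.
3. If $v\in G$ is continuous with polynomial growth, then $\bar v(x)=\mathbb Ev(x+\xi)$ for every $x$. Cutoffs and mollifications of $v$ converge both in $G$ and pointwise under a common polynomial bound, so dominated convergence applies.

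**The complete space.** Let $F$ consist of the functions

$$Q(s,a)=t\,r(s,a)+\bar v(\tau_a(s)),\qquad(t,v)\in\mathbb R\oplus G,$$

under the quotient norm. By property 1, its kernel is continuous with polynomial growth. By property 2, $\|Q(\cdot,a)\|_G\le C\|Q\|_F$.

Consequently $v_Q=\max_aQ(\cdot,a)$ is continuous, has polynomial growth, and satisfies $\|v_Q\|_G\le C\|Q\|_F$. Property 3 gives $TQ(s,a)=r(s,a)+\gamma\bar v_Q(\tau_a(s))$. Hence $TQ\in F$ and $\|TQ\|_F\le1+C\|Q\|_F$. □

### C.3 Proofs of Theorem 9(ii) and Corollary 10

We may assume $D>3$. Choose $Q_{w,b}\in F$, linear in $(w,b)$, with $\Delta Q_{w,b}(s)=w\cdot s+b$. Put $U=[-1,1]^D$, $X=\tau_0^{-1}(U)\times\{0\}$, and $y=\tau_0$. By (2), the restriction of $F$ to $X$ contains

$$h_{w,b}=\mathbb E|w\cdot(y+\xi)+b|.$$

Bounded completeness and homogeneity give $\|h_{w,b}\|\le C(1+|b|)$ for $|w|=1$. As in Appendix A.2, this family is weakly continuous.

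Fix $\delta>0$. For large $R$, put $\rho=R^\delta$. Take a cutoff $0\le\chi\le1$ that equals one on $[-\rho,\rho]$, is supported in $[-2\rho,2\rho]$, and has $C^2$ norm bounded independently of $R$. By Lemma 14, the transform of $b\mapsto h_{w,b}$ is

$$f_{\omega,w}=\mathbb E\big[\chi(-w\cdot(y+\xi))\,e^{i\omega w\cdot(y+\xi)}\big],\qquad \int_R^{2R}\|f_{\omega,w}\|^2d\omega\le CR^4\rho^3.$$

On $X$, this function differs from $\hat\nu(\omega w)e_{\omega w}$ by at most $\Pr(|\xi|>\rho/2)$. By the moment assumption, this probability is at most $C_\delta R^{-D}$. Pairing with $e_{\omega w}$ gives

$$|\hat\nu(\omega w)|\le\|f_{\omega,w}\|\,m(\omega w)^{1/2}+C_\delta R^{-D}.$$

Average over $\omega\in[R,2R]$, and use ray-monotonicity and Cauchy–Schwarz:

$$|\hat\nu(2Rw)|^2\le CR^2\rho^3\int_R^{2R}m(\omega w)\,d\omega+C_\delta R^{-2D}.$$

Integrate over the unit sphere. Polar coordinates and Lemma 13 give

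$$\int_{|w|=1}|\hat\nu(2Rw)|^2dw\le C_\delta R^{3-D+3\delta}.$$

For $0<\beta<D$, the Riesz energy formula states that $\mathbb E|\xi-\xi'|^{-\beta}=c\int|\hat\nu(\zeta)|^2|\zeta|^{\beta-D}d\zeta$ (Mattila, 2015). The preceding bound makes this finite whenever $\beta<D-3-3\delta$. Since $\delta$ is arbitrary, $d(\nu)\ge D-3$. □

The first sentence of Corollary 10 now follows from Theorem 9. So does existence for Gaussian noise of corank at most two.

Suppose instead that the corank is at least three. Choose a rank-three matrix $N\in\mathbb R^{3\times D}$ such that $N\xi$ is almost surely constant, and put $y(s)=N(A_0s+\mathbb E\xi)$. This affine map is surjective. By Theorem 9(iii) and (2), the restriction of a complete space to $\{|s|\le1\}\times\{0\}$ contains $|w\cdot y+b|$ for every $(w,b)\in\mathbb R^4$. Lemma 4 excludes this. □

### C.4 Proof of Theorem 11

Take $X$, $R_0$ and the ridge family from Lemma 15. Choose $W$, $U$ and $\chi$ as in (4), and $\mu$ as in Appendix A.1. None of these depends on $F'$ or $L$. Define $m$ using the restriction of $F'$ to $X$.

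Let $\varepsilon>\mathcal E(R_0,L)$. Each $h_{w,b}$ is within $2\varepsilon$ of a function of $F'$-norm at most $2L$. The family is continuous in sup norm. On the compact parameter set in (4), we can therefore choose approximants $\tilde h_{w,b}$ that are piecewise constant in $(w,b)$, with error at most $3\varepsilon$.

Let $\tilde f_{\omega,w}$ be their transforms. For $R\ge1$, let $\operatorname{avg}$ denote the average over $\omega\in[R,2R]$ and $w\in W$. Apply Lemma 14 to $\tilde h$ in $F'$ and to $\tilde h-h$ in $L^2(\mu)$, and apply Lemma 13 to $m$:

$$\operatorname{avg}\|\tilde f_{\omega,w}\|_{F'}^2\le CL^2R^3,\qquad \operatorname{avg}\|\tilde f_{\omega,w}-\alpha e_{\omega w}\|_\mu^2\le C\varepsilon^2R^3,\qquad \operatorname{avg}m(\omega w)\le CR^{-k}.$$

Pairing with $e_{\omega w}$ and using Cauchy–Schwarz gives

$$0<\int\alpha\,d\mu\le C\big(LR^{(3-k)/2}+\varepsilon R^{3/2}\big).$$

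Set $R=C_1L^{2/(k-3)}$, with $C_1\ge1$ large enough that the first term is at most half of $\int\alpha\,d\mu$. Then $\varepsilon\ge cL^{-3/(k-3)}$. □

### C.5 Proof of Proposition 12

The construction adapts the norm-constrained network classes of Bartlett & Mendelson (2002) and E & Wojtowytsch (2020). With independent uniform signs $\epsilon_i$, write

$$\mathcal R(\mathcal C)=\sup_{s_1,\dots,s_n}\mathbb E\sup_{f\in\mathcal C}\Big|\frac1n\sum_i\epsilon_if(s_i)\Big|.$$

Let $\mathcal C_0$ be the absolutely convex hull of $\mathbf 1$ and the coordinates. The finite class bound gives $\mathcal R(\mathcal C_0)\le\sqrt{2\log(2D+2)/n}$. Let $\mathcal C_{j+1}$ be the absolutely convex hull of $\mathcal C_0$ and all functions

$$|f|/4,\qquad P_af/(4|A|)\qquad(f\in\mathcal C_j,\ a\in A).$$

These sets increase and are bounded by one in sup norm. Absolute values at most double $\mathcal R$, by the contraction inequality (Ledoux & Talagrand, 1991). Applying $P_a$ does not increase $\mathcal R$, by Jensen's inequality over the next states. Hence

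$$\mathcal R(\mathcal C_{j+1})\le\mathcal R(\mathcal C_0)+\tfrac34\mathcal R(\mathcal C_j).$$

The uniform closure $\mathcal C$ of $\bigcup_j\mathcal C_j$ therefore satisfies $\mathcal R(\mathcal C)\le4\mathcal R(\mathcal C_0)$. It is a closed, bounded, absolutely convex subset of $C(S)$, so it is the unit ball of a Banach norm on its span. In this norm, $\||f|\|\le4\|f\|$ and $\|P_af\|\le4|A|\,\|f\|$. These bounds give bounded universal completeness. □
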